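\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pen}{\operatorname{pen}}

\title[Model selection in logistic regression: a short proof]{A short proof of the oracle inequalities for model selection in logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the Hellinger oracle inequality of Kwemou, Taupin and Tocquet (2015) for regressograms selected by penalized likelihood. The proof rests on two exponential moments and uses no truncation. It improves the constants, and it needs neither a lower bound on the size of the cells nor a bound on the regression function. The same scheme gives their oracle inequalities for general bounded models.
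\end{abstract}

\maketitle

\noindent{\bf Keywords}: logistic regression, regressogram, penalized likelihood.

\noindent{\bf AMS MSC}: Primary 62G08, Secondary 62J12, 60E15.

\section{Introduction}

Let $x_1,\dots,x_n$ be fixed points of a set $\mathcal X$, and let $Y_1,\dots,Y_n$ be independent binary responses with
\begin{equation}\label{model}
\PP(Y_i=1)=\pi_{f_0}(x_i),\qquad\text{where}\quad \pi_f=\frac{e^{f}}{1+e^{f}}
\end{equation}
and $f_0:\mathcal X\to\mathbb R$ is unknown. One fits $f_0$ by maximum likelihood on each model of a collection, and then chooses a model by penalizing its dimension, in the manner of Birg\'e and Massart (2001).

Kwemou, Taupin and Tocquet (2015), hereafter KTT, proved two theorems on this procedure. Their Theorem 3.1 concerns general bounded models, with a penalty that depends on a bound for $f_0$. Abramovich and Grinshtein (2016) obtained a closely related result for generalized linear models. Theorem 4.1 of KTT, which is our main subject, concerns piecewise constant models. It bounds the Hellinger risk for an explicit penalty that does not involve $f_0$. It assumes that the probabilities stay away from $0$ and $1$, and that all the partitions are built on a grid whose cells contain at least $\Gamma\log^2n$ points.

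The proof of that theorem follows the method of Castellan (1999), presented in Chapter 7 of Massart (2007) and also used for segmentation by Cleynen and Lebarbier (2014, 2017). The method works with the Kullback--Leibler divergence $\K(f_m,\hat f_m)$, where $f_m$ is the best element of model $m$ and $\hat f_m$ is its estimator. This divergence is infinite with positive probability. One therefore restricts to an event on which all cell frequencies are close to their means, compares the divergence with a chi-square statistic, bounds the moments of the truncated statistic, applies Bernstein's inequality, and corrects for the complementary event. Both assumptions come from this truncation.

The other approaches that we know lead to different statements. Barron and Cover (1991) gave a very short argument for countable models. Applied to partitions, as in Kolaczyk and Nowak (2004), it requires a discretized estimator and costs a factor $\log n$ per parameter. Baraud and Birg\'e (2009) select histograms by tests rather than by likelihood. General theorems based on bracketing entropy, such as that of Cohen and Le Pennec (2011), do not give the numerical penalty of KTT.

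In this paper we work with the reversed divergence $W_m=n\K(\hat f_m,f_m)$. It is exactly the gain in log-likelihood of $\hat f_m$ over $f_m$, and it also dominates their squared Hellinger distance. It thus controls both the overfitting and the estimation error. Moreover it is a sum of independent terms, one per cell, each with mean at most $1$ and tail at most $2e^{-x}$, whatever the cell. Nothing has to be truncated, and both assumptions disappear.

The ingredients are known, and our contribution is the way they are combined. For identically distributed observations, the bound on the mean is in Paninski (2003) and exponential moments are in Agrawal (2020, 2022). Our Proposition~\ref{moment} follows the argument of Agrawal (2022), which starts from the inequality of Hoeffding (1963). From the proofs of Castellan and KTT we keep the use of the Hellinger affinity and of the triangle inequality. Summing exponential moments over the models comes from the Barron--Cover method. For bounded models we use Gaussian linearization of a quadratic form, as in Hsu, Kakade and Zhang (2012). Everything we need from these works is proved below.

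Section~\ref{S2} fixes the notation. Section~\ref{S3} states the result for bounded models, and Section~\ref{S4} states the main result, on regressograms. The proofs are in Section~\ref{S5}, apart from two elementary lemmas proved in Section~\ref{S6}.

\section{Model and notation}\label{S2}

We identify a function $f$ with the vector $(f(x_1),\dots,f(x_n))$ and set $\|f\|_n^2=n^{-1}\sum_i f^2(x_i)$. We write $p_i=\pi_{f_0}(x_i)\in(0,1)$. An estimator may take the values $-\infty$ and $+\infty$, which correspond to the probabilities $0$ and $1$. With the convention $0\log0=0$, the contrast is
$$
\gamma_n(f)=-\frac1n\sum_{i=1}^n\Big\{Y_i\log\pi_f(x_i)+(1-Y_i)\log\big(1-\pi_f(x_i)\big)\Big\}.
$$
For $a,b\in[0,1]$, put
\begin{align*}
k(a,b)&=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\\
d^2(a,b)&=\tfrac12\big(\sqrt a-\sqrt b\big)^2+\tfrac12\big(\sqrt{1-a}-\sqrt{1-b}\big)^2\\
&=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}.
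\end{align*}
The Kullback--Leibler divergence and the squared Hellinger distance are normalized per observation, as in the proofs of KTT:
$$
\K(f,g)=\frac1n\sum_{i=1}^nk\big(\pi_f(x_i),\pi_g(x_i)\big),\qquad
h^2(f,g)=\frac1n\sum_{i=1}^nd^2\big(\pi_f(x_i),\pi_g(x_i)\big).
$$
Being a Euclidean distance between vectors of square roots, $h$ satisfies the triangle inequality.

Each of the next two sections specifies a finite collection of models $(F_m)_{m\in\M}$ with dimensions $D_m$. Given $\pen:\M\to\mathbb R_+$, we define
\begin{gather*}
\hat f_m=\arg\min_{f\in F_m}\gamma_n(f),\qquad f_m=\arg\min_{f\in F_m}\K(f_0,f),\\
\hat m=\arg\min_{m\in\M}\big\{\gamma_n(\hat f_m)+\pen(m)\big\},
\end{gather*}
with ties broken arbitrarily. Throughout, $(L_m)_{m\in\M}$ are positive weights and
$$
\Sigma=\sum_{m\in\M}e^{-L_mD_m}.
$$

\section{Oracle inequality for general bounded models}\label{S3}

Fix $C_0>0$. For each $m$, let $S_m$ be a linear space of functions of dimension $D_m$, and let $F_m=\{f\in S_m:\max_i|f(x_i)|\le C_0\}$. Assume that $\max_i|f_0(x_i)|\le c_1$, and let $c\in(0,1/8]$ be any constant such that
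\begin{equation}\label{curv}
\K(f_0,f)\ge c\,\|f-f_0\|_n^2\qquad\text{for all } m\in\M\text{ and }f\in F_m.
\end{equation}
By Taylor's formula \eqref{taylor} below, one may take $c=\frac12e^B/(1+e^B)^2$ with $B=\max(C_0,c_1)$.

\begin{theo}\label{theo1}
In this setting, let $\lambda\ge(\log2)/c$, and suppose that for all $m\in\M$
$$
\pen(m)\ge\lambda\frac{D_m}n\Big(\frac12+\sqrt{5L_m}\Big)^2.
$$
Then
\begin{align*}
\E\,\K(f_0,\hat f_{\hat m})&\le2\inf_{m\in\M}\big\{\K(f_0,f_m)+\pen(m)\big\}+\frac{\sqrt2\,\Sigma}{cn},\\
\E\,\|\hat f_{\hat m}-f_0\|_n^2&\le\frac2c\inf_{m\in\M}\big\{\|f_0-f_m\|_n^2+\pen(m)\big\}+\frac{\sqrt2\,\Sigma}{c^2n}.
\end{align*}
\end{theo}

This is Theorem 3.1 of KTT, for every $\lambda$ that their proof allows. Indeed they require $\lambda>1/2$ and $c(2\lambda+1)^2>4\lambda$, which is their Condition (6.5). These conditions force $\lambda>1/c-3/2\ge13/(16c)>(\log2)/c$. Their statement mentions only the dependence of $\lambda$ on $c_1$. In their proof, as in ours, $\lambda$ also depends on the given $C_0$ through $c$.

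\section{Regressograms}\label{S4}

\subsection{Models and estimators}
From now on in this section, $\mathcal X=\{1,\dots,n\}$, $x_i=i$, and $\M$ is any collection of partitions of $\mathcal X$. The model $F_m$ consists of the functions with values in $[-\infty,+\infty]$ that are constant on each cell $J\in m$, and $D_m$ is the number of cells. Write
$$
\bar Y_J=\frac1{|J|}\sum_{i\in J}Y_i,\qquad \bar p_J=\frac1{|J|}\sum_{i\in J}p_i,\qquad
W_m=\sum_{J\in m}|J|\,k(\bar Y_J,\bar p_J).
$$

\begin{lem}\label{form}
On each cell $J\in m$ we have $\pi_{\hat f_m}=\bar Y_J$ and $\pi_{f_m}=\bar p_J$. Moreover
\begin{equation}\label{key}
n\big[\gamma_n(f_m)-\gamma_n(\hat f_m)\big]=W_m=n\K(\hat f_m,f_m).
\end{equation}
\end{lem}

\subsection{A first bound, for a fixed partition}

\begin{prop}\label{moment}
Let $m$ be any partition, let $s>0$ and let $t=s/(1+s)$. Then
$$
\E\exp(tW_m)\le\exp\big(tD_m(1+2s)\big).
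$$
\end{prop}

The partition structure matters here. For a general linear model of dimension $D\ge3$ and unrestricted $f_0$, the expected log-likelihood ratio can be of order $D\log(en/D)$; see Chardon, Pathak and Zhivotovskiy (2026).

\subsection{Oracle inequality for the selected regressogram}

\begin{theo}\label{theo2}
Consider Model \eqref{model}, with any $f_0$ and any collection $\M$ of partitions. Let $\mu>1$ and $\theta=\min(1,\sqrt\mu-1)$. Suppose that for all $m\in\M$
\begin{equation}\label{pen}
\pen(m)\ge\mu\frac{D_m}n\Big(1+3L_m+3\sqrt{L_m}\Big).
\end{equation}
Then
\begin{equation}\label{oracle}
\E\,h^2(f_0,\hat f_{\hat m})\le\frac1\theta\inf_{m\in\M}\big\{\K(f_0,f_m)+\pen(m)\big\}+\frac{8\log(1+\Sigma)}{\theta^2n}.
\end{equation}
\end{theo}

This contains Theorem 4.1 of KTT. That theorem assumes that $\rho\le p_i\le1-\rho$ for some $\rho>0$, that the partitions have a common refinement with cells of size at least $\Gamma\log^2n$, and that
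$$
\pen(m)\ge\mu\frac{D_m}n\Big(1+6L_m+8\sqrt{L_m}\Big)\qquad\text{for some }\mu>1.
$$
Its conclusion is \eqref{oracle} with leading constant $C_\mu=2\mu^{1/3}/(\mu^{1/3}-1)$ and remainder $C(\rho,\mu,\Gamma,\Sigma)/n$. Such a penalty satisfies \eqref{pen}. We have $1/\theta<C_\mu$, because $C_\mu>1$ and $C_\mu>1/(\mu^{1/3}-1)>1/(\sqrt\mu-1)$. Finally, the constant in our remainder depends on $\mu$ and $\Sigma$ only.

\subsubsection*{Weights for irregular partitions}
Since no grid is needed, $\M$ may be the collection of all partitions into intervals. At most $(en/D)^D$ of them have $D$ cells, so the weights $L_m=2+\log(n/D_m)$ of KTT give $\Sigma\le\sum_{D\ge1}e^{-D}<1$. Take $\mu=4$ and equality in \eqref{pen}. If $f_0$ is constant on each of $D$ intervals covering $\mathcal X$, then
$$
\E\,h^2(f_0,\hat f_{\hat m})\le\frac{24D}n\Big(2+\log\frac nD\Big)+\frac6n,
$$
whatever the lengths of the intervals and the values of $f_0$.

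\section{Proofs}\label{S5}

\subsection{Notation and tools}
Put
$$
\ell(f)=n\big[\gamma_n(f_0)-\gamma_n(f)\big],\qquad R=\inf_{m\in\M}\big\{\K(f_0,f_m)+\pen(m)\big\}.
$$
Thus $\ell(f)$ is the log-likelihood ratio of $f$ against $f_0$, and $\E\,\ell(f_m)=-n\K(f_0,f_m)$. The definitions of $\hat m$ and $\hat f_m$ give $n\pen(\hat m)-\ell(\hat f_{\hat m})\le n\pen(m)-\ell(f_m)$ for every $m$. Hence
\begin{equation}\label{basic}
\E\big[n\pen(\hat m)-\ell(\hat f_{\hat m})\big]\le nR.
\end{equation}
The next lemma deals with the randomness of $\hat m$.

\begin{lem}\label{max}
Let $(U_m)_{m\in\M}$ be integrable random variables, and let $t_m\ge t>0$ be numbers. Then
$$
\E\,U_{\hat m}\le\frac1t\log\Big(1+\sum_{m\in\M}\E\,e^{t_mU_m}\Big).
$$
\end{lem}

\subsection{Proof of Theorem \ref{theo1}}
Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the usual inner product and norm of $\mathbb R^n$. Let $\varepsilon_i=Y_i-p_i$ and $\psi(z)=\log(1+e^z)$, so that $p_i=\psi'(f_0(x_i))$. For real valued $f$ we have $n\gamma_n(f)=\sum_i\{\psi(f(x_i))-Y_if(x_i)\}$. Hence, for $u\in\mathbb R^n$,
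\begin{equation}\label{taylor}
\langle\varepsilon,u\rangle-\ell(f_0+u)=n\K(f_0,f_0+u)=\frac12\sum_{i=1}^n\psi''(\xi_i)u_i^2\le\frac{|u|^2}8,
\end{equation}
where $\xi_i$ lies between $f_0(x_i)$ and $f_0(x_i)+u_i$, and $\psi''(z)=e^z/(1+e^z)^2\le1/4$. A likelihood ratio has mean $1$, so \eqref{taylor} gives Hoeffding's bound $\E\,e^{\langle\varepsilon,u\rangle}\le e^{|u|^2/8}$.

Let $\Pi_m$ be the orthogonal projection onto $S_m+\mathbb Rf_0$; its rank is at most $D_m+1$. If $G$ is a standard Gaussian vector of $\mathbb R^n$ independent of $\varepsilon$, then
$$
\E\,e^{|\Pi_m\varepsilon|^2}=\E\,e^{\sqrt2\langle\varepsilon,\Pi_mG\rangle}\le\E\,e^{|\Pi_mG|^2/4}\le2^{(D_m+1)/2}.
$$
Thus $Z_m=|\Pi_m\varepsilon|^2-D_m(\frac12\log2+L_m)$ satisfies $\E\,e^{Z_m}\le\sqrt2\,e^{-L_mD_m}$, and Lemma~\ref{max} gives $\E\,Z_{\hat m}\le\sqrt2\,\Sigma$.

Now apply \eqref{taylor} and \eqref{curv} with $u=\hat f_m-f_0$:
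$$
\frac n2\K(f_0,\hat f_m)+\ell(\hat f_m)\le|\Pi_m\varepsilon|\,|u|-\frac c2|u|^2\le\frac{|\Pi_m\varepsilon|^2}{2c}\le\frac{Z_m}{2c}+n\pen(m).
$$
The last step uses $n\pen(m)\ge c^{-1}(\log2)D_m(\frac14+5L_m)$. Taking $m=\hat m$ and using \eqref{basic}, we get $\E\,\K(f_0,\hat f_{\hat m})\le2R+\sqrt2\,\Sigma/(cn)$. This is the first inequality. The second follows from \eqref{curv} and $\K(f_0,f_m)\le\|f_0-f_m\|_n^2/8$. \qed

\subsection{Proof of Proposition \ref{moment}}
Fix a cell $J$, and write $N=|J|$, $a=\bar p_J$ and $W=Nk(\bar Y_J,a)$. The cells contribute independent terms to $W_m$, so it suffices to show that $\E\,e^{tW}\le e^{t(1+2s)}$.

\medskip\noindent$\bullet$ \emph{The mean of $W$.} From $\log z\le z-1$ we get $k(b,a)\le(b-a)^2/[a(1-a)]$. By concavity of $p\mapsto p(1-p)$,
$$
\E\,W\le\frac{\sum_{i\in J}p_i(1-p_i)}{Na(1-a)}\le1.
$$

\noindent$\bullet$ \emph{The tail of $W$.} This is the Chernoff--Hoeffding bound. For real $u$, the arithmetic-geometric mean inequality gives
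$$
\E\,e^{uN\bar Y_J}=\prod_{i\in J}(1-p_i+p_ie^u)\le(1-a+ae^u)^N.
$$
Use Markov's inequality with $e^u=b(1-a)/[a(1-b)]$, letting $u\to\pm\infty$ if $b\in\{0,1\}$. It shows that $e^{-Nk(b,a)}$ bounds $\PP(\bar Y_J\ge b)$ when $b\ge a$, and bounds $\PP(\bar Y_J\le b)$ when $b\le a$. Given $x>0$, take on each side of $a$ the nearest $b\in[0,1]$ with $Nk(b,a)\ge x$, if there is one. We obtain $\PP(W\ge x)\le2e^{-x}$, and by integration $\E\,W^j\le2\,j!$ for all $j\ge1$.

\medskip
Since $t/(1-t)=s$, the two bounds give
$$
\E\,e^{tW}\le1+t+2\sum_{j\ge2}t^j=1+t(1+2s)\le e^{t(1+2s)}.
$$
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{theo2}}
Define
\begin{align*}
U_m&=\ell(f_m)+2nh^2(f_0,f_m)-2L_mD_m,\\
V_m&=W_m-D_m\big(1+\theta+3\sqrt{L_m}+L_m\big).
\end{align*}

\noindent$\bullet$ \emph{Control of $U_{\hat m}$.} Write $q_i=\pi_{f_m}(x_i)$. By independence,
\begin{align*}
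\E\,e^{\ell(f_m)/2}&=\prod_{i=1}^n\Big(\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}\Big)\\
&=\prod_{i=1}^n\big(1-d^2(p_i,q_i)\big)\le e^{-nh^2(f_0,f_m)}.
\end{align*}
Thus $\E\,e^{U_m/2}\le e^{-L_mD_m}$, and Lemma~\ref{max} gives $\E\,U_{\hat m}\le2\log(1+\Sigma)$.

\medskip\noindent$\bullet$ \emph{Control of $V_{\hat m}$.} Let $s_m=\theta/2+\sqrt{L_m}$ and $t_m=s_m/(1+s_m)$. Then $t_m\ge\theta/3$ and $L_m/t_m=L_m+L_m/s_m\le L_m+\sqrt{L_m}$, so that
$$
V_m\le W_m-D_m(1+2s_m)-L_mD_m/t_m.
$$
By Proposition~\ref{moment}, $\E\,e^{t_mV_m}\le e^{-L_mD_m}$. Lemma~\ref{max} gives $\E\,V_{\hat m}\le(3/\theta)\log(1+\Sigma)$.

\medskip\noindent$\bullet$ \emph{Conclusion.} The inequality $\log z\ge2(1-z^{-1/2})$, applied to both terms of $k$, gives $k\ge2d^2$. By the triangle inequality and the second equality in \eqref{key},
$$
nh^2(f_0,\hat f_m)\le2nh^2(f_0,f_m)+2nh^2(\hat f_m,f_m)\le2nh^2(f_0,f_m)+W_m.
$$
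The first equality in \eqref{key} reads $\ell(\hat f_m)=\ell(f_m)+W_m$. Since $\theta\le1$ and $(1+\theta)^2\le\mu$, we have for every $m$
\begin{align*}
\theta nh^2(f_0,&\hat f_m)+\ell(\hat f_m)\le\ell(f_m)+2nh^2(f_0,f_m)+(1+\theta)W_m\\
&=U_m+(1+\theta)V_m+D_m\big[(1+\theta)^2+3(1+\theta)\sqrt{L_m}+(3+\theta)L_m\big]\\
&\le U_m+(1+\theta)V_m+n\pen(m).
\end{align*}
Take $m=\hat m$, take expectations and use \eqref{basic}:
$$
\theta n\,\E\,h^2(f_0,\hat f_{\hat m})\le nR+\Big(5+\frac3\theta\Big)\log(1+\Sigma)\le nR+\frac8\theta\log(1+\Sigma).
$$
This is \eqref{oracle}. \qed

\section{Appendix}\label{S6}

\subsection{Proof of Lemma \ref{form}}
Let $f\in F_m$, with $\pi_f=a_J$ on the cell $J$. Up to additive terms that do not depend on $f$, the quantities $n\gamma_n(f)$ and $n\K(f_0,f)$ equal
$$
\sum_{J\in m}|J|\,k(\bar Y_J,a_J)\qquad\text{and}\qquad\sum_{J\in m}|J|\,k(\bar p_J,a_J)
$$
respectively. Since $k(a,b)\ge0$, with equality exactly when $a=b$, the minimizers are $a_J=\bar Y_J$ and $a_J=\bar p_J$. In particular $W_m=n\K(\hat f_m,f_m)$. The first sum equals $W_m$ at $f_m$ and $0$ at $\hat f_m$, which completes the proof of \eqref{key}. \qed

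\subsection{Proof of Lemma \ref{max}}
We have $e^{tU_{\hat m}}\le1$ if $U_{\hat m}\le0$, and $e^{tU_{\hat m}}\le e^{t_{\hat m}U_{\hat m}}$ otherwise. In both cases $e^{tU_{\hat m}}\le1+\sum_me^{t_mU_m}$. Take expectations and apply Jensen's inequality. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Abramovich, F. and V. Grinshtein (2016). Model selection and minimax estimation in generalized linear models. \emph{IEEE Trans. Inform. Theory 62}, 3721--3730.

\item Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory 66}, 6297--6302.

\item Agrawal, R. (2022). Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800.

\item Baraud, Y. and L. Birg\'e (2009). Estimating the intensity of a random measure by histogram type estimators. \emph{Probab. Theory Related Fields 143}, 239--284.

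\item Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory 37}, 1034--1054.

\item Birg\'e, L. and P. Massart (2001). Gaussian model selection. \emph{J. Eur. Math. Soc. 3}, 203--268.

\item Castellan, G. (1999). Modified Akaike's criterion for histogram density estimation. Technical report, Universit\'e Paris XI.

\item Chardon, H., R. Pathak and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\item Cleynen, A. and E. Lebarbier (2014). Segmentation of the Poisson and negative binomial rate models: a penalized estimator. \emph{ESAIM Probab. Stat. 18}, 750--769.

\item Cleynen, A. and E. Lebarbier (2017). Model selection for the segmentation of multiparameter exponential family distributions. \emph{Electron. J. Stat. 11}, 800--842.

\item Cohen, S. and E. Le Pennec (2011). Conditional density estimation by penalized likelihood model selection and applications. arXiv:1103.2021.

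\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc. 58}, 13--30.

\item Hsu, D., S. M. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab. 17}, no. 52.

\item Kolaczyk, E. D. and R. D. Nowak (2004). Multiscale likelihood analysis and complexity penalized estimation. \emph{Ann. Statist. 32}, 500--527.

\item Kwemou, M., M.-L. Taupin and A.-S. Tocquet (2015). Model selection in logistic regression. arXiv:1508.07537.

\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics 1896. Berlin: Springer.

\item Paninski, L. (2003). Estimation of entropy and mutual information. \emph{Neural Computation 15}, 1191--1253.

\end{list}
\endgroup

\end{document}
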